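# Diagnostic Accuracy of Pooled Testing with Quantitative Assays: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling specimens saves assays, but under measurement error it also changes who is classified as positive. Liu et al. (2020, Theorem 6) ordered individual testing, mini-pooling (MP), mini-pooling with algorithm (MPA) and marker-assisted MPA (mMPA) by sensitivity, specificity and the two predictive values. We show that the theorem is false as stated, so no proof at full strength exists. It amounts to twenty pairwise comparisons. We give a short proof of thirteen, using one inclusion of events and one elementary lemma, and a counterexample to each of the other seven. We also give a necessary and sufficient condition for each predictive-value comparison of MPA or mMPA with MP. Under a regularity condition at the cutoff, we recover the whole theorem for sufficiently small lognormal errors.

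## 1 Introduction

Pooled testing, introduced by Dorfman (1943), screens several specimens with a single assay. In mini-pooling (MP), every member of a positive pool is then tested separately. With a quantitative assay, such as an HIV viral load test, the laboratory can instead subtract each individual reading from the pool total and stop once the remainder is small. This is the MPA procedure of May et al. (2010). Its marker-assisted version, mMPA, tests specimens in decreasing order of a risk score (Liu et al., 2017).

Classification error in pooled testing was studied for binary assays by Kim et al. (2007) and for continuous biomarkers by Wang et al. (2018). Marshall (1989) examined the predictive values of rules that combine two tests. The closest work is Theorem 6 of Liu et al. (2020), which compares MP, MPA and mMPA with individual testing (IND). Their proof treats each accuracy measure separately and, for the sequential procedures, sums over the patient's possible positions in the testing order. We know of no other proof and no earlier correction.

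This paper makes three contributions. First, we prove every comparison in that theorem that follows from its hypotheses, without computing any accuracy measure or conditioning on position. Second, we disprove the remaining comparisons. Third, we give conditions under which they are restored.

Our tools are elementary and not new. The inclusion of events is implicit in the formulas of Liu et al. (2020), who also use weighted averages to compare predictive values. Our lemma is a form of Chebyshev's covariance inequality (see Lehmann, 1966). The simplification comes from applying these tools to whole events, so that one lemma handles both predictive values.

Sections 2 and 3 set out the model and the procedures. Section 4 briefly treats efficiency and is not used afterwards. Section 5 states the accuracy results, Section 6 gives the counterexamples, and Section 7 discusses them. Proofs are in the Appendix.

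## 2 Notations and Definitions

### 2.1 Notations

A pool has $K\ge2$ members. Member $i$ has a true value $V_i\ge0$ and a risk score $S_i$, and the pairs $(V_i,S_i)$ are independent and identically distributed. A *failure* is a value above a cutoff $C>0$. A risk score must satisfy
$$
\Pr(V_i>v\mid S_i=s)\ \text{is nondecreasing in } s\text{, for every } v. \tag{1}
$$

The measurement errors $\varepsilon_0,\dots,\varepsilon_K$ are positive, independent, identically distributed, and independent of the values and scores. The observed pool total is $\varepsilon_0\sum_iV_i$. Member $i$, if tested, reads $\widetilde V_i=V_i\varepsilon_i$. Liu et al. (2020) also assume that $\varepsilon\stackrel d=1/\varepsilon$. All our counterexamples satisfy this symmetry and (1).

### 2.2 Definition of Diagnostic Accuracy

Fix one member $k$, called the *patient*. Write $V=V_k$, $S=S_k$, $D=\{V>C\}$ and $p=\Pr(D)$. The *failure rate* of an event $E$ is
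$$
r(E)=\Pr(D\mid E).
$$
The failure rate of a disjoint union is a weighted average of the failure rates of its parts.

Let $A_X$ be the event that procedure $X$ classifies the patient as positive. Sensitivity, specificity, and the positive and negative predictive values are
$$
\mathrm{SENS}_X=\Pr(A_X\mid D),\qquad \mathrm{SPEC}_X=\Pr(A_X^c\mid D^c),
$$
$$
\mathrm{PPV}_X=r(A_X),\qquad \mathrm{NPV}_X=1-r(A_X^c).
$$
Conditional probabilities appearing in a statement are assumed to be defined.

## 3 Formulation of the Pooling Strategies

MPA tests the members in a random order, independent of everything else. mMPA tests them in decreasing order of score, breaking ties at random. Thus MPA is mMPA with a score independent of the value. Both stop when the observed total, less the readings so far, is at most $C$.

Let $R=\sum_{i\ne k}V_i$. For MPA and mMPA, let $W_X$ be the sum of $\widetilde V_i$ over the members ahead of the patient, and put $W_{\rm MP}=0$. Remainders never increase, so procedure $X$ reaches the patient exactly on the event
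$$
G_X=\{\varepsilon_0(V+R)-W_X>C\}.
$$
In particular, $G_{\rm MP}$ is the event that the pool is positive. We have
$$
A_{\rm IND}=\{V\varepsilon_k>C\},\qquad A_X=A_{\rm IND}\cap G_X. \tag{2}
$$
These are the classification rules analyzed by Liu et al. (2020, Appendix A.6). A positive classification requires a positive individual reading, even for the last member.

## 4 Test Efficiencies

Let $\phi_X$ be the expected number of assays per member when there is no measurement error. The last value is then known by subtraction and needs no assay. If $T_j$ is the sum of the values in positions $j,\dots,K$, a sequential procedure uses
$$
1+\sum_{j=1}^{K-1}\mathbf 1(T_j>C) \tag{3}
$$
assays. A score with stochastically smaller sums $T_j$ is therefore at least as efficient, which is the argument of Liu et al. (2020) for their Theorem 3. Their Corollary 5 is the following statement.

**Proposition 1.** *Without measurement error, $\phi_{\rm mMPA}\le\phi_{\rm MPA}\le\min(\phi_{\rm MP},1)$.*

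Appendix A.1 derives it directly from (1).

## 5 Comparison of Diagnostic Accuracy

Theorem 6 of Liu et al. (2020) asserts the order
$$
\mathrm{IND}\ge\mathrm{MP}\ge\{\mathrm{MPA},\mathrm{mMPA}\}
$$
for sensitivity, and the reverse order for specificity and PPV. It asserts the displayed order for NPV under their condition (24), which in our notation reads
$$
r(A_{\rm IND}\cap G_{\rm MP}^c)\ \ge\ r(A_{\rm IND}^c\cap G_{\rm MP}). \tag{4}
$$
This makes five pairwise comparisons for each of four measures.

To state the corrected theorem, let $L_X=A_{\rm MP}\setminus A_X$. This is the event that MP would classify the patient as positive but $X$ stops too early to do so.

**Theorem 2.** *Let $X$ be MPA or mMPA. For any error distribution and any score, the following hold.*

*(a) $\mathrm{SENS}_{\rm IND}\ge\mathrm{SENS}_{\rm MP}\ge\mathrm{SENS}_X$ and $\mathrm{SPEC}_{\rm IND}\le\mathrm{SPEC}_{\rm MP}\le\mathrm{SPEC}_X$.*

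*(b) $\mathrm{PPV}_{\rm MP}\ge\mathrm{PPV}_{\rm IND}$ and $\mathrm{PPV}_{\rm MPA}\ge\mathrm{PPV}_{\rm IND}$.*

*(c) Under (4), $\mathrm{NPV}_{\rm IND}\ge\mathrm{NPV}_{\rm MP}$.*

*(d) If $\Pr(L_X)=0$, then $X$ and MP have the same predictive values. Otherwise,*
$$
\begin{aligned}
\mathrm{PPV}_X\ge\mathrm{PPV}_{\rm MP}&\iff r(L_X)\le \mathrm{PPV}_{\rm MP},\\
\mathrm{NPV}_X\le\mathrm{NPV}_{\rm MP}&\iff r(L_X)\ge 1-\mathrm{NPV}_{\rm MP},
\end{aligned}
$$
*and at least one of these two comparisons holds.*

The proof is in Appendix A.2. Parts (a)–(c) give thirteen of the twenty comparisons, and Section 6 shows that each of the other seven can fail. By part (d), the original theorem needs the additional condition
$$
1-\mathrm{NPV}_{\rm MP}\ \le\ r(L_X)\ \le\ \mathrm{PPV}_{\rm MP}. \tag{5}
$$
In words, patients lost to early stopping must fail at least as often as MP negatives and at most as often as MP positives. The next result verifies this for precise assays.

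**Theorem 3.** *Fix $K$, $C$ and the distribution of $(V,S)$, and let $\log\varepsilon\sim N(0,\sigma^2)$. Suppose that $V$ has a bounded density. Suppose also that, for some $s$ and some $c>0$,*
$$
\Pr(S>s,\ V>C)>0\quad\text{and}\quad \Pr(S\le s,\ V\in I)\ge c\,|I| \tag{6}
$$
*for all intervals $I$ in a neighborhood of $C$, where $|I|$ is the length. Then (5) holds for MPA and mMPA for all sufficiently small $\sigma>0$. For these $\sigma$, Theorem 6 of Liu et al. (2020) holds in full.*

The proof is in Appendix A.3. For a continuous score independent of $V$, condition (6) only asks that the density of $V$ be bounded away from zero near $C$.

The condition also holds for exponential $V$ and $S=\lambda F_V(V)+(1-\lambda)U$, where $F_V$ is the distribution function of $V$, $U$ is an independent uniform variable on $(0,1)$, and $\lambda\in[0,1]$. It suffices to take $s<1$ close to $1$. This is the population version of the simulation model of Liu et al. (2020).

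## 6 Illustrations

Throughout this section, $C=1000$.

### 6.1 Counterexamples for Positive Predictive Value

*Example I: MPA and mMPA can have lower PPV than MP.* Let $K=2$. Let $V$ be uniform on $\{600,1200\}$ and $\varepsilon$ uniform on $\{1/2,2\}$, and take any risk score. The patient's own reading is positive exactly when $\varepsilon_k=2$.

If $\varepsilon_0=2$, the remainder at the patient's turn is at least $2V>C$, so every procedure reaches the patient. If $\varepsilon_0=1/2$, the pool is positive only when both values are 1200. The observed total is then 1200 and the first reading is at least 600, so a sequential procedure skips the second member. By exchangeability, that member is the patient with probability $1/2$. This gives the following table.

| Procedure $X$ | $\Pr(A_X\mid V=600)$ | $\Pr(A_X\mid V=1200)$ | PPV |
|---|---|---|---|
| MP | $1/4$ | $\frac12(\frac12+\frac14)=\frac38$ | $3/5$ |
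| MPA, mMPA | $1/4$ | $\frac12(\frac12+\frac18)=\frac5{16}$ | $5/9$ |

Since $5/9<3/5$, the PPV assertion fails for both sequential procedures.

Classifying the last member from the remainder, without an assay, does not rescue the assertion. The second member is then positive exactly when $\varepsilon_0=2$. The two probabilities for MPA become $3/8$ and $7/16$, and its PPV is $7/13<3/5$.

*Example II: mMPA can have lower PPV than IND, with lognormal errors.* Let $K=2$ and $\log\varepsilon\sim N(0,\sigma^2)$, for any fixed $\sigma>0$. For $b>C$, let $(V,S)$ be uniform on the four types
$$
(0,0),\quad(b,0),\quad(C,1),\quad(b,1).
$$
Condition (1) holds. Let $b\downarrow C$. In the limit the three nonzero types have the same distribution of readings, and two of them are failures. Hence $\mathrm{PPV}_{\rm IND}$ and $\mathrm{PPV}_{\rm MP}$ both tend to $2/3$.

The event $L_{\rm mMPA}$ requires that both values be nonzero and that the patient come second. Given this, its probability tends to
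$$
\Pr(\varepsilon_k>1)\,\Pr(1<2\varepsilon_0\le1+\varepsilon_i)>0
$$
whatever the two types, where $i$ is the other member. Against a nonzero partner, the types $(b,0)$, $(C,1)$ and $(b,1)$ come second with probabilities $5/6$, $1/3$ and $1/3$. Therefore
$$
r(L_{\rm mMPA})\to\frac{5/6+1/3}{5/6+1/3+1/3}=\frac79>\frac23 .
$$
Removing $L_{\rm mMPA}$ from $A_{\rm MP}$ leaves a limiting failure rate strictly below $2/3$. Thus $\mathrm{PPV}_{\rm mMPA}<\mathrm{PPV}_{\rm IND}$ for $b$ close to $C$.

### 6.2 Counterexamples for Negative Predictive Value

*Example III: under (4), MPA and mMPA can have higher NPV than both MP and IND.* Let $K=3$. Let $V$ be uniform on $\{700,1200\}$ and $\varepsilon$ uniform on $\{1/4,1/2,2,4\}$. Take an independent score, so that mMPA is MPA.

The true pool total lies in $[2100,3600]$, so $G_{\rm MP}=\{\varepsilon_0\ne1/4\}$. Also $A_{\rm IND}=\{\varepsilon_k\ge2\}$. Both events depend only on the errors. Hence both sides of (4) equal $1/2$, and $\mathrm{NPV}_{\rm IND}=\mathrm{NPV}_{\rm MP}=1/2$.

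Raising $V$ from 700 to 1200 never turns an MPA positive into a negative, and with positive probability it does the reverse. To see the latter, let the patient be second with $\varepsilon_k=2$, let the third value be 1200, and let the pool and the first member both have error $1/2$. The remainder $(V+1200)/2$ then rises from 950 to 1200. It follows that $\Pr(A_{\rm MPA}^c\mid D)<\Pr(A_{\rm MPA}^c\mid D^c)$, so $\mathrm{NPV}_{\rm MPA}>1/2$.

Examples I–III refute all seven remaining comparisons. The last example shows that the NPV assertion also fails with lognormal errors and a perfect score.

*Example IV: with (4) strict, mMPA can have higher NPV than MP.* Let $K=2$, $S=V$ and $\log\varepsilon\sim N(0,\sigma^2)$, for any fixed $\sigma>0$. Let $V=1500$ with probability $p$ and $V=500$ otherwise, and let $p\downarrow0$.

Write $\omega(v)$ for the odds that $v\varepsilon>C$. Symmetry gives $\omega(1000)=1=\omega(500)\,\omega(2000)$. The other member has value 500 with probability tending to one. By Bayes' rule, the odds of failure on the left of (4), divided by those on the right, tend to
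$$
\frac{\omega(1500)\,\omega(1000)}{\omega(500)\,\omega(2000)}=\omega(1500)>1 .
$$
So (4) holds strictly for small $p$.

A failing patient can come second only if the other member also fails, so $\Pr(D\cap L_{\rm mMPA})\le p^2$. Pools of two non-failures keep $\Pr(L_{\rm mMPA})$ bounded away from zero. Hence $r(L_{\rm mMPA})=O(p^2)$, whereas $1-\mathrm{NPV}_{\rm MP}\ge p\Pr(1500\,\varepsilon\le C)$. By Theorem 2(d), $\mathrm{NPV}_{\rm mMPA}>\mathrm{NPV}_{\rm MP}$ for small $p$.

## 7 Discussion

Pooling and early stopping can only remove positive classifications, which settles sensitivity and specificity. Predictive values depend also on whose classifications are removed.

The original proof uses two unproved inequalities about those patients. Appendix A.6.3 of Liu et al. (2020) bounds their failure rate above by that of the positives who are retained. This fails in Example I, where $r(L_X)=1$. Their Appendix A.6.4 bounds it below by $r(A_{\rm IND}\cap G_{\rm MP}^c)$. This fails in Example III, where Theorem 2(d) gives $r(L_X)<1/2$.

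Theorem 3 is consistent with the orderings seen in their simulations, although it gives no numerical bound on $\sigma$. For a particular assay and population, (5) is the condition to check.

## A Appendix

### A.1 Proof of Proposition 1

The count (3) is at most $K$, and at most the MP count $1+K\,\mathbf 1(T_1>C)$. This gives the second inequality.

For the first, condition on all scores and on both testing orders, as is usual for concomitants of order statistics (cf. Khaledi and Kochar, 2000). The values are then independent. The last $m$ members under mMPA have the $m$ lowest scores. They can therefore be matched one-to-one with the last $m$ members under MPA, each to a member whose score is no lower. By (1), and since independent sums preserve stochastic order, each $T_j$ is stochastically no larger under mMPA. Take expectations in (3). ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $E$ be an event and let $Y$ be a random vector independent of $(V,\mathbf 1_E)$. Let $H=\{h(V,Y)>C\}$, where $h$ is nondecreasing in its first argument. Then $r(E\cap H)\ge r(E)$.*

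*Proof.* Replace the patient's value by the cutoff, and put $g=\Pr\{h(C,Y)>C\}$. We have $h(V,Y)\ge h(C,Y)$ on $D$, and the reverse inequality on $D^c$. By independence,
$$
\Pr(D\cap E\cap H)\ge g\Pr(D\cap E),\qquad \Pr(D^c\cap E\cap H)\le g\Pr(D^c\cap E).
$$
Hence $\Pr(D\cap E\cap H)\Pr(D^c\cap E)\ge\Pr(D^c\cap E\cap H)\Pr(D\cap E)$, which is the claim. ∎

#### A.2.1 Sensitivity and specificity

Since $W_X\ge0$, (2) gives $A_X\subseteq A_{\rm MP}\subseteq A_{\rm IND}$. Conditioning on $D$ and on $D^c$ proves (a).

#### A.2.2 Positive predictive value

For MP and MPA, the vector $Y=(\varepsilon_0,R,W_X)$ is independent of $(V,\varepsilon_k)$. Lemma 4 with $E=A_{\rm IND}$ and $H=G_X$ proves (b).

#### A.2.3 Negative predictive value

By (4), and then Lemma 4 with $E=A_{\rm IND}^c$ and $H=G_{\rm MP}$,
$$
r(A_{\rm IND}\cap G_{\rm MP}^c)\ge r(A_{\rm IND}^c\cap G_{\rm MP})\ge r(A_{\rm IND}^c).
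$$
The event $A_{\rm MP}^c$ is the disjoint union of the first and last events in this display. So $r(A_{\rm MP}^c)\ge r(A_{\rm IND}^c)$, which proves (c).

#### A.2.4 Early stopping

We have the disjoint unions
$$
A_{\rm MP}=A_X\sqcup L_X,\qquad A_X^c=A_{\rm MP}^c\sqcup L_X .
$$
The case $\Pr(L_X)=0$ is immediate. Otherwise, averaging over the first union shows that $r(A_X)\ge r(A_{\rm MP})$ exactly when $r(L_X)\le r(A_{\rm MP})$. Averaging over the second shows that $r(A_X^c)\ge r(A_{\rm MP}^c)$ exactly when $r(L_X)\ge r(A_{\rm MP}^c)$. These are the two equivalences.

Finally, apply Lemma 4 with $E$ the whole sample space and $H=A_{\rm MP}=\{\min(V\varepsilon_k,\ \varepsilon_0(V+R))>C\}$. It gives $r(A_{\rm MP})\ge p$, and hence $p\ge r(A_{\rm MP}^c)$. So $r(L_X)$ cannot be both above $r(A_{\rm MP})$ and below $r(A_{\rm MP}^c)$. This proves (d). ∎

### A.3 Proof of Theorem 3

It suffices to treat $X=\mathrm{mMPA}$. Indeed, (6) implies the same condition for an independent uniform score, with $1/2$ and $c/2$ in place of $s$ and $c$. It also implies $0<p<1$. Write $\varepsilon_i=e^{\sigma N_i}$ with $N_i$ standard normal, and let $\sigma\downarrow0$.

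*Step 1: MP errs with probability $O(\sigma)$.* If MP misclassifies the patient, then $V$ lies between $C$ and $C/\varepsilon_k$, or between $C$ and $C/\varepsilon_0$. The density of $V$ is bounded and $\mathbb E|e^{-\sigma N_0}-1|=O(\sigma)$, so this has probability $O(\sigma)$. In particular $\Pr(A_{\rm MP})\to p$, and
$$
1-\mathrm{PPV}_{\rm MP}=O(\sigma),\qquad 1-\mathrm{NPV}_{\rm MP}=O(\sigma). \tag{7}
$$

*Step 2: $\Pr(L_X)\to0$.* Fix the values, the order and the $N_i$. If $V<C$, the patient's reading is eventually negative. If $V>C$, the remainder at the patient's turn tends to a limit of at least $V$, so the patient is eventually reached. Since $\Pr(V=C)=0$, dominated convergence gives the claim.

*Step 3: $\Pr(L_X\cap D)$ and $\Pr(L_X\cap D^c)$ are both at least a positive constant times $\sigma$.* Consider the event on which

- every other member $i$ has $S_i>s$, $V_i>C$ and $N_i\ge0$;
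- the patient has $S\le s$, $Ce^{-\sigma}\le V\le Ce^{\sigma}$ and $N_k>1$;
- the pool has $-2\le N_0\le-1$.

On this event $V\varepsilon_k>C$. The observed pool total is at least $2Ce^{-3\sigma}$, which exceeds $C$ for small $\sigma$. So MP classifies the patient as positive. However, the patient comes last under mMPA, with remainder
$$
\varepsilon_0V+\sum_{i\ne k}(\varepsilon_0-\varepsilon_i)V_i\ \le\ \varepsilon_0V\ \le\ C .
$$
The event is therefore contained in $L_X$. Independence and (6), applied to $(C,Ce^{\sigma}]$ and to $[Ce^{-\sigma},C]$, give the two lower bounds.

By Steps 2 and 3, both $r(L_X)/\sigma$ and $\{1-r(L_X)\}/\sigma$ tend to infinity. Comparison with (7) gives (5) for small $\sigma$. Theorem 2 then yields all the stated orderings. ∎
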